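# Exact thresholds for phase coexistence in Bayesian linear regression with inferred noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with a Gaussian prior of precision $\eta$ and an inferred noise variance, the free energy can have several minima in that variance. We determine how many of them can lie below a common level while being separated by barriers above it. For a full-rank sample with $N>d$, a flat noise prior and inverse temperature $\beta>d/N$, having $n+1$ such phases requires $\eta\|\hat\theta_{\rm ML}\|^2>c_n(N-d/\beta)$, where $c_n=\sum_{j\le n}(2j+1)^3/[2j^2(j+1)^2]$. None of these constants can be increased. Below $c_1=27/8$ the equation for the noise has a unique solution. Above it, the noise estimator can fail to self-average although the covariance spectrum self-averages. For Gaussian data, isotropic true parameters and $\beta=1$, we also find the exact threshold below which the limiting average free energy has at most one stationary point for every covariance.

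---

Rigorous studies of high-dimensional Bayesian regression with a mismatched prior usually keep the likelihood fixed [2, 3]. Mozeika, Sheikh, Aguirre-Lopez, Antenucci and Coolen [1] instead treat the noise variance as a degree of freedom and allow any inverse temperature $\beta$. Their free energy density is a minimum over this variance. Without regularisation they find one minimum for $\beta>\zeta=d/N$ and a zeroth-order transition at $\beta=\zeta$. With a Gaussian prior they obtain a nonlinear equation for the noise and study its self-averaging. They do not ask how many competing solutions it has.

Multiple modes in models with unknown variances are a known phenomenon. Bimodality has been characterised for the balanced one-way random-effects model [4], exhibited for the Lasso with a prior not scaled by the noise [5], and surveyed for mixed models [6]. The number of complex critical points is known for one-way layouts [7]. Unimodality in large samples has been proved for a hierarchical version of ridge regression [8]. We know of no earlier result that gives, over all designs, the exact conflict between prior and data needed for a given number of phases.

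In this article we obtain that result. The proof uses the classical duality of Chebyshev, Markov and Stieltjes between moment problems and one-sided approximation [9], together with Gauss quadrature for rational functions [10]. The extremal free energy is the error of a quadrature approximation to the logarithm, of a kind also used in matrix optimisation [11]. The new steps are the optimisation over the positions of the phases and a positivity property that extends the bound to all temperatures.

Let the data be $\mathcal D=\{t,Z\}$, with $t\in\mathbb R^N$ and $Z$ an $N\times d$ matrix, and write $v=\sigma^2$. The energy of [1] is, up to a constant,

$$E(\theta,v|\mathcal D)=\frac{\|t-Z\theta\|^2}{2v}+\frac\eta2\|\theta\|^2+\frac N2\log v-\log P(v),\tag{1}$$

with $\eta>0$. We take $P(v)\propto v^{-a}e^{-b/v}$ with fixed $a,b\ge0$, which includes the flat and inverse-$\chi^2$ priors. The free energy at fixed noise is defined by

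$$e^{-\beta F(v)}=\int e^{-\beta E(\theta,v|\mathcal D)}\,d\theta .\tag{2}$$

For $T=1/\beta=0$, which is maximum a posteriori (MAP) inference, we set $F(v)=\min_\theta E$. The noise estimator $\hat\sigma^2$ is the smallest global minimiser of $F$. Equation (25) of [1] is the condition $F'(v)=0$.

We define the *number of phases* $\Omega[\mathcal D]$ as the largest number of connected components of $\{v:F(v)<C\}$, over all levels $C$. It is at least the number of global minimisers of $F$. For $\beta=1$ it is the largest number of disjoint intervals in a highest-posterior-density region for $\sigma^2$.

The results follow, with proofs in the Appendices. The notation $(N,d)\to\infty$ means that $d/N\to\zeta$.

**Number of phases for an arbitrary sample**—Assume that $Z$ has rank $d<N$, that $t$ is not in the range of $Z$, and that $\Delta=N+2a-Td>0$. With $\hat\theta_{\rm ML}=(Z^TZ)^{-1}Z^Tt$, define

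$$\Gamma[\mathcal D]=\frac{\eta\|\hat\theta_{\rm ML}\|^2}{\Delta},\qquad c_n=\sum_{j=1}^n\frac{(2j+1)^3}{2j^2(j+1)^2}.\tag{3}$$

The first values are $c_1=27/8$, $c_2=46/9$ and $c_3=605/96$.

*Result 1. Under these assumptions, for every $n\ge1$,*

$$\Gamma[\mathcal D]\le c_n\quad\Longrightarrow\quad\Omega[\mathcal D]\le n.\tag{4}$$

*If $\Gamma[\mathcal D]\le27/8$, then $F$ has exactly one stationary point.*

This statement is deterministic and holds at finite $(N,d)$. It makes no assumption on how the data were generated, and the thresholds do not involve the spectrum of $Z$.

**Sharpness of the thresholds**—The constants are attained exactly in MAP inference, and asymptotically by typical Gaussian data at every temperature below that of the zeroth-order transition.

*Result 2. Let $n\ge1$ and $\Gamma_0>c_n$.*

*(i) If $T=0$ and $N>d\ge n$, there is a sample with $\Gamma[\mathcal D]<\Gamma_0$ that has exactly $n+1$ MAP estimators.*

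*(ii) If $0<\zeta<1$ and $\zeta<\beta\le\infty$, there are true parameters $\theta_0$, a noise variance $\sigma_0^2$ and covariances $\Sigma$ of bounded condition number with the following property. Let the rows of $Z$ be independent $\mathcal N(0,\Sigma/d)$, and let $t=Z\theta_0+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma_0^2I_N)$. Then, with probability tending to one as $(N,d)\to\infty$, we have $\Gamma[\mathcal D]<\Gamma_0$ and $\Omega[\mathcal D]\ge n+1$, with barriers of order $N$ between the phases.*

Summing (3) gives

$$c_n=4\sum_{j=1}^n\frac1j-\frac32+\frac2{n+1}-\frac1{2(n+1)^2}.\tag{5}$$

In the high-dimensional regime, the largest number of phases compatible with $\Gamma[\mathcal D]\le\Gamma_0$ is therefore

$$\min\{n\ge1:c_n\ge\Gamma_0\}\sim e^{3/8-\gamma_E}\,e^{\Gamma_0/4}\qquad(\Gamma_0\to\infty),\tag{6}$$

where $\gamma_E$ is Euler's constant.

For samples with $\eta\|\hat\theta_{\rm ML}\|^2\le AN$, the limiting bound is $\Gamma_0=A\beta/(\beta-\zeta)$. The maximal number of phases then diverges like $\exp[A\beta/4(\beta-\zeta)]$ as $\beta\downarrow\zeta$. Thus the zeroth-order transition of unregularised inference reappears, for $\eta>0$, as the accumulation point of all the thresholds.

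**Self-averaging of the noise estimator**—In [1], self-averaging of the noise estimator is derived from that of the spectrum by following a recursion from a fixed starting point. For the global minimiser this implication can fail as soon as the first threshold is crossed.

*Result 3. Take $n=1$ in Result 2(ii). The example can be chosen, with $\sigma_0^2$ depending on $N$ within a compact subset of $(0,\infty)$, so that the variance of $\hat\sigma^2$ stays bounded away from zero. The empirical spectrum of $Z^TZ$ nevertheless has a deterministic limit.*

**Isotropic true parameters**—The examples above place $\theta_0$ along a few weak directions of $\Sigma$. We now consider the ensemble of Eq. (58) in [1], in which $\theta_0$ is random with mean $0$ and covariance $S^2I_d$. We set $\beta=1$ and allow any $\zeta>0$.

The rows of $Z$ are independent $\mathcal N(0,\Sigma/d)$. We assume that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$ and has a limiting distribution. Let $\mu$ be the limiting spectral distribution of $ZZ^T/\eta$, and let $\xi=\eta S^2$ be the ratio of the true variance to the prior variance. Up to a constant, the limiting average of $F/N$ is

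$$\bar f(v)=\frac12\int\Big[\frac{\sigma_0^2+\xi k}{v+k}+\log(v+k)\Big]d\mu(k).\tag{7}$$

Set $\xi_c(\zeta)=2$ for $\zeta\ge1$. For $\zeta<1$, let $\xi_c(\zeta)$ be the unique root $\xi>2$ of

$$\zeta(2\xi-1)^3=27(\xi-1)^2.\tag{8}$$

*Result 4. If $\xi\le\xi_c(\zeta)$, then $\bar f$ has at most one stationary point, for every such $\Sigma$ and every $\sigma_0^2>0$. If $\xi>\xi_c(\zeta)$, it has at least two local minima for some $\Sigma$ and $\sigma_0^2$. For $\zeta<1$ one may take $\Sigma=I_d$.*

In this ensemble, a prior that underestimates the signal variance by at most a factor of two never creates a second minimum. When $d<N$, uncorrelated data are the first to develop one.

**Summary**—For $N>d$ and $\beta>d/N$, the maximal number of phases of the inferred noise is governed by the single ratio $\Gamma$, through the exact thresholds $c_n$. It grows exponentially in $\Gamma$ and diverges at the zeroth-order transition.

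For $n\ge2$, Result 1 counts minima that are separated at a common level. We have not proved that the same constants bound the number of local minima of unrelated depths. That question remains open, as does the analogue of the higher thresholds for isotropic true parameters.

## Appendix A: Ingredients

Let $\lambda_1,\dots,\lambda_d>0$ be the eigenvalues of $Z^TZ/\eta$. Let $\nu_\ell$ be $\eta$ times the squared component of $\hat\theta_{\rm ML}$ along the $\ell$th eigenvector, and put $s=\|t-Z\hat\theta_{\rm ML}\|^2+2b>0$. Then $\sum_\ell\nu_\ell=\Gamma\Delta$. The Gaussian integral (2) gives, up to a constant,

$$2F(v)=\frac sv+\sum_\ell\frac{\nu_\ell\lambda_\ell}{v+\lambda_\ell}+\Delta\log v+T\sum_\ell\log(v+\lambda_\ell).\tag{A1}$$

In particular $F\to\infty$ at both ends of $(0,\infty)$.

### 1. The first threshold

Since $T\ge0$ and $\lambda^2v/(v+\lambda)^3\le4/27$,

$$\frac{d}{dv}\big[2v^2F'(v)\big]\ge\Delta-\sum_\ell\frac{2\nu_\ell\lambda_\ell^2v}{(v+\lambda_\ell)^3}\ge\Delta\Big(1-\frac8{27}\Gamma\Big).\tag{A2}$$

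If $\Gamma\le27/8$, the analytic function $2v^2F'$ increases from $-s$ to $\infty$, so it has exactly one zero. This proves the last statement of Result 1.

### 2. Level crossings as moment conditions

Suppose that $\{F<C\}$ has at least $n+1$ components. Lowering $C$ slightly, we find distinct points $v_1<\dots<v_{2n+2}$ at which $F$ takes the same value. Define

$$W(k)=\prod_{i=1}^{2n+2}(k+v_i),\qquad\mathcal H=\{q/W:\ q\text{ a polynomial},\ \deg q\le2n\}.\tag{A3}$$

Put $w(k)=\Delta+T\,\#\{\ell:\lambda_\ell<k\}$, so that $w\ge\Delta$. For $\psi(k)=1/[(k+v)(k+v')]$, formula (A1) gives

$$2\,\frac{F(v)-F(v')}{v-v'}=\int_0^\infty w\psi\,dk-s\psi(0)-\sum_\ell\nu_\ell\lambda_\ell\psi(\lambda_\ell).\tag{A4}$$

The functions $1/[(k+v_1)(k+v_i)]$ with $i\ge2$ form a basis of $\mathcal H$. Hence

$$\int_0^\infty w\psi\,dk=s\psi(0)+\sum_\ell\nu_\ell\lambda_\ell\psi(\lambda_\ell)\qquad\text{for all }\psi\in\mathcal H.\tag{A5}$$

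In Appendices B–D we construct a function $h$ such that

$$h/k\in\mathcal H,\qquad h=O(k^2)\text{ at }0,\qquad0\le h\le1\text{ on }(0,\infty),\qquad\int_0^\infty h\,\frac{dk}k>c_n.\tag{A6}$$

Taking $\psi=h/k$ in (A5) then yields

$$\Gamma\Delta\ge\sum_\ell\nu_\ell h(\lambda_\ell)=\int_0^\infty wh\,\frac{dk}k>c_n\Delta,\tag{A7}$$

which proves (4).

## Appendix B: A quadrature rule adapted to the level crossings

Here and in Appendix C, $X=(v_1,\dots,v_{2n+2})$ is any tuple of positive numbers, with repetitions allowed. We define $W$ and $\mathcal H$ by (A3).

### 1. The rule and its error

The measure $k\,dk/W$ on $(0,\infty)$ has finite moments up to order $2n-1$. It therefore has a monic orthogonal polynomial $Q$ of degree $n$, with simple zeros $k_1,\dots,k_n>0$. It also has a Gauss rule at these zeros, with positive weights, which is exact up to degree $2n-1$ [12].

Writing $q=q(0)+kq_1$ and applying this rule to $q_1$, we obtain $m_1,\dots,m_n>0$ and $s_*$ such that the functional

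$$\mathcal E[\psi]=\int_0^\infty\psi\,dk-s_*\psi(0)-\sum_{j=1}^nm_jk_j\psi(k_j)\tag{B1}$$

vanishes on $\mathcal H$. The choice $\psi=Q^2/W$ shows that $s_*>0$. We define the mass of the rule by

$$M(X)=\sum_{j=1}^nm_j.\tag{B2}$$

All these quantities are smooth in $X$, because the moments are smooth and the zeros are simple. Multiplying $X$ by a constant multiplies $s_*$ and the $k_j$ by that constant and leaves $M$ unchanged.

For $v>0$, the polynomial $1+kQ(k)^2/[vQ(-v)^2]$ has degree $2n+1$ and vanishes at $k=-v$. Dividing it by $W(k)(k+v)$ gives an element of $\mathcal H$. Since $kQ^2$ vanishes at every node in (B1),

$$\mathcal E\Big[\frac1{W(k)(k+v)}\Big]=-\frac{I(v)}{vQ(-v)^2},\qquad I(v)=\int_0^\infty\frac{kQ(k)^2}{W(k)(k+v)}\,dk>0.\tag{B3}$$

### 2. The reference free energy

Define

$$\phi_X(v)=\frac{s_*}v+\sum_j\frac{m_jk_j}{v+k_j}+\log v.\tag{B4}$$

As in (A4), we have $\phi_X(v)-\phi_X(v_1)=(v-v_1)\,\mathcal E\big[1/((k+v)(k+v_1))\big]$. Write the argument of $\mathcal E$ as $W_1/[W(k+v)]$, where $W_1=W/(k+v_1)$. Replacing $W_1(k)$ by $W_1(-v)$ changes it by an element of $\mathcal H$. Hence (B3) gives

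$$\phi_X(v)-\phi_X(v_1)=\frac{I(v)}{vQ(-v)^2}\prod_{i=1}^{2n+2}(v_i-v).\tag{B5}$$

### 3. The test function

Let $\chi(k)=k^2+\alpha k+\gamma$, where

$$\gamma=\frac{W(0)}{Q(0)^2},\qquad\frac\alpha\gamma=\sum_i\frac1{v_i}+2\sum_j\frac1{k_j},\tag{B6}$$

and set

$$h=1-\frac{Q^2\chi}W.\tag{B7}$$

The conditions (B6) say that $h(0)=h'(0)=0$. The leading terms of $W$ and $Q^2\chi$ cancel, so $h/k=q/W$ with $\deg q\le2n$.

Since $\alpha,\gamma>0$, we have $h\le1$ on $(0,\infty)$. Moreover $h(k_j)=1$ and $h'(k_j)=0$. Applying the rule (B1) to $h/k$ gives

$$\int_0^\infty h\,\frac{dk}k=M(X).\tag{B8}$$

To establish (A6), it remains to prove that $M(X)>c_n$ and $h\ge0$ when the $v_i$ are distinct.

## Appendix C: The smallest mass

### 1. Dependence on the level crossings

Replace $v_i$ by $v_i+\varepsilon$ and mark the resulting quantities with a tilde, keeping the original $h$. Since $h(\tilde k_j)=1+O(\varepsilon^2)$, equation (B8) gives

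$$\tilde{\mathcal E}[h/k]=M(X)-M(\tilde X)+O(\varepsilon^2).$$

On the other hand, $q/W=q/\tilde W+\varepsilon q/[\tilde W(k+v_i)]$. The functional $\tilde{\mathcal E}$ annihilates the first term. In the second we may replace $q(k)$ by $q(-v_i)$. By (B3),

$$\tilde{\mathcal E}[h/k]=-\varepsilon\,q(-v_i)\frac{\tilde I(v_i)}{v_i\tilde Q(-v_i)^2}.$$

Evaluating $kq=W-Q^2\chi$ at $k=-v_i$ gives $q(-v_i)=Q(-v_i)^2\chi(-v_i)/v_i$. Therefore

$$\frac{\partial M}{\partial v_i}=\chi(-v_i)\frac{I(v_i)}{v_i^2}.\tag{C1}$$

Scale invariance of $M$ now implies

$$\sum_i\chi(-v_i)\frac{I(v_i)}{v_i}=0.\tag{C2}$$

Suppose that the entries of $X$ are not all equal, and let $v_1$ be a smallest one. We claim that $\chi(-v_1)<0$.

If not, (C2) provides an entry $v_i>v_1$ with $\chi(-v_i)\le0$. Then $\chi(k)=(k+r_1)(k+r_2)$ with real $r_1,r_2$ satisfying $v_1\le r_1\le v_i\le r_2$. This gives

$$\frac\alpha\gamma=\frac1{r_1}+\frac1{r_2}\le\frac1{v_1}+\frac1{v_i},$$

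which contradicts (B6). The claim follows, and so

$$\chi(k)=(k+r_1)(k+r_2),\qquad0<r_1<v_1<r_2.\tag{C3}$$

Now consider the path $X_u=(\max\{v_i,u\})_i$ for $\min_iv_i\le u\le\max_iv_i$. Only the smallest entries move along it. By (C1) and the claim, $M(X_u)$ is strictly decreasing. Using scale invariance at the endpoint, we conclude that

$$M(X)>M(1,\dots,1).\tag{C4}$$

### 2. Coincident crossings

Take all $v_i=1$ and substitute $x=1/(1+k)$. Then $\mathcal H$ consists of the functions $x^2p(x)$ with $\deg p\le2n$. With $x_j=1/(1+k_j)$, the rule (B1) becomes

$$\int_0^1p\,dx=s_*p(1)+\sum_jm_jx_j(1-x_j)p(x_j).$$

Restricting to $p$ divisible by $1-x$ shows that the $x_j$ and the weights $\omega_j=m_jx_j(1-x_j)^2$ form the $n$-point Gauss rule for $(1-x)\,dx$ on $[0,1]$.

Let $G_n(z)=\sum_j\omega_j/(z-x_j)$ and $G_0=0$. Partial fractions give

$$M(1,\dots,1)=\sum_j\frac{\omega_j}{x_j(1-x_j)^2}=-G_n(0)+G_n(1)-G_n'(1).\tag{C5}$$

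The $G_n$ are the convergents of the associated continued fraction. Thus $G_n-G_{n-1}=\|p_{n-1}\|^2/(p_np_{n-1})$, where the $p_n$ are the monic orthogonal polynomials [12, Sec. 3.5].

Here $p_n$ is proportional to the Jacobi polynomial $P_n(x)=P_n^{(1,0)}(2x-1)$. This has leading coefficient $\binom{2n+1}n$ and squared norm $1/(2n+2)$, and it satisfies [12, Ch. IV]

$$P_n(0)=(-1)^n,\qquad P_n(1)=n+1,\qquad\frac{P_n'(1)}{P_n(1)}=\frac{n(n+2)}2.$$

Consequently

$$G_n-G_{n-1}=\frac{2n+1}{n(n+1)}\,\frac1{P_nP_{n-1}}.$$

The increment of (C5) from $n-1$ to $n$ is then

$$\frac{2n+1}{n^2(n+1)^2}\Big[n(n+1)+1+\frac{2n^2+2n-1}2\Big]=\frac{(2n+1)^3}{2n^2(n+1)^2}.\tag{C6}$$

Hence $M(1,\dots,1)=c_n$. By (C4), $M(X)>c_n$ unless all the $v_i$ coincide.

## Appendix D: Positivity of the test function

Let the $v_i$ be distinct. Evaluating the rational function $-v^2\phi_X'(v)$ at $v=-k$ gives

$$k+s_*+\sum_j\frac{m_jk_jk^2}{(k-k_j)^2}=\frac{U(k)}{Q(k)^2},\tag{D1}$$

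where $U$ is a monic polynomial of degree $2n+1$. In particular,

$$Q^2(k+s_*)\le U\quad\text{for }k\ge0,\qquad U-Q^2(k+s_*)=O(k^2)\quad\text{at }0.\tag{D2}$$

By (B5) and Rolle's theorem, $U$ has a zero strictly between each two consecutive zeros of $W$. This interlacing and (C3) give the expansions

$$\frac UW=\sum_i\frac{\pi_i}{k+v_i},\qquad\frac{k+s_*}{\chi}=\frac{\tau_1}{k+r_1}+\frac{\tau_2}{k+r_2},\tag{D3}$$

with $\pi_i>0$ and $\sum_i\pi_i=\tau_1+\tau_2=1$.

By (D2) and $h=O(k^2)$, the two functions in (D3) have the same value and the same derivative at $k=0$. Therefore

$$\sum_i\pi_ie(v_i)=\tau_1e(r_1)+\tau_2e(r_2)\tag{D4}$$

for every linear combination $e(v)$ of $1$, $1/v$ and $1/v^2$.

Fix $k>0$ and take

$$e(v)=\frac1{k+v}\left[1+\frac{k^2(v-r_1)(v-r_2)^2}{v^2(k+r_1)(k+r_2)^2}\right].$$

The bracket vanishes at $v=-k$, so $e$ is such a linear combination. It equals $1/(k+v)$ at $r_1$ and at $r_2$. It is at least $1/(k+v)$ at every $v_i$, because $v_i>r_1$ by (C3).

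Thus (D4) gives $U/W\le(k+s_*)/\chi$. Combining this with (D2),

$$1-h=\frac{Q^2\chi}W\le\frac{\chi}{k+s_*}\,\frac UW\le1.$$

This completes the proof of (A6), and hence of Result 1.

## Appendix E: Samples that attain the thresholds

Let $X=(u_0,u_0,u_1,u_1,\dots,u_n,u_n)$ with $u_0<\dots<u_n$. By (B5), the global minimisers of $\phi_X$ are exactly $u_0,\dots,u_n$. Since $M$ is continuous and $M(1,\dots,1)=c_n$, we can choose the $u_j$ so close together that $M(X)<\Gamma_0$.

### 1. MAP inference

Rescale $X$ so that $\Delta s_*>2b$. Take $Z$ with orthogonal nonzero columns, the first $n$ of which have squared norms $\eta k_j$. Choose $t$ such that:

- $\hat\theta_{\rm ML}$ has components $\sqrt{\Delta m_j/\eta}$ for $j\le n$, and zero for $j>n$;
- the squared residual equals $\Delta s_*-2b$.

For $T=0$, formula (A1) gives $2F=\Delta\phi_X$ and $\Gamma=M(X)$. The energy is strictly convex in $\theta$ at fixed $v$, so there are exactly $n+1$ MAP estimators. This proves Result 2(i).

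### 2. Gaussian data

Put $\delta=1-T\zeta>0$. Let $\Sigma$ be diagonal, with first $n$ entries $\eta\zeta k_j/(1-\zeta)$ and all other entries equal to a large constant $L$. Take

$$\theta_{0,j}=\sqrt{N\delta m_j/\eta}\ \ (j\le n),\qquad\theta_{0,j}=0\ \ (j>n),\qquad\sigma_0^2=\frac{\delta s_*}{1-\zeta}.$$

With $B=\eta(Z^TZ)^{-1}$, we can fix the additive constant in (A1) so that

$$\frac{2F}N=\frac s{Nv}+\frac\Delta N\log v+\frac\eta N\hat\theta_{\rm ML}^T(I+vB)^{-1}\hat\theta_{\rm ML}+\frac TN\log\det(I+vB).\tag{E1}$$

Write $Z=Y\Sigma^{1/2}/\sqrt d$, where $Y$ has independent standard Gaussian entries. We use two standard facts.

- Since $\zeta<1$, the norm of $(Y^TY/N)^{-1}$ is bounded by a constant with probability tending to one [13].
- The leading $n\times n$ block of $(Y^TY)^{-1}$ is the inverse of a standard Wishart matrix with $N-d+n$ degrees of freedom [14]. Multiplied by $N-d$, it therefore tends to $I_n$.

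It follows that, with probability tending to one,

$$\|B-\mathrm{diag}(k_1^{-1},\dots,k_n^{-1},0,\dots,0)\|=O(L^{-1/2}),\qquad N^{-1}\mathrm{Tr}\,B=O(L^{-1}),$$

with constants independent of $L$.

Given $Z$, the error $\hat\theta_{\rm ML}-\theta_0$ has law $\mathcal N(0,\sigma_0^2B/\eta)$. Its squared norm is thus $O(N/L)$ with probability tending to one. Also $s/N\to\sigma_0^2(1-\zeta)=\delta s_*$ in probability, and $\Delta/N\to\delta$.

Substituting in (E1), we obtain for any compact $J\subset(0,\infty)$, with probability tending to one,

$$\sup_{v\in J}\Big|\frac{2F(v)}N-\delta\phi_X(v)\Big|=O(L^{-1/2}),\qquad\Gamma=M(X)+O(L^{-1/2}).\tag{E2}$$

For a sufficiently large fixed $L$, the $n+1$ wells of $\phi_X$ and the barriers between them persist, and $\Gamma<\Gamma_0$. This proves Result 2(ii).

### 3. Failure of self-averaging

Take $n=1$ and replace $\sigma_0^2$ by $\sigma_0^2+y$, where $|y|\le\varepsilon$. The estimates (E2) hold uniformly in $y$, with $(1-\zeta)y/v$ added to $\delta\phi_X$. The last two terms of (E1) are nonnegative, so the first two confine $\hat\sigma^2$ to a fixed compact set with probability tending to one.

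Fix neighbourhoods of $u_0$ and $u_1$ at positive distance from each other. Choose $\varepsilon$ small and then $L$ large. With probability tending to one:

- $\hat\sigma^2$ lies in one of the two neighbourhoods, uniformly in $|y|\le\varepsilon$;
- it lies in the first when $y=-\varepsilon$, and in the second when $y=\varepsilon$.

At fixed $N$, the law of the data is continuous in $y$ in total variation. For large $N$ there is therefore a $y_N$ at which the first neighbourhood has probability exactly $1/2$. The second then has probability tending to $1/2$, so the variance of $\hat\sigma^2$ is bounded away from zero.

The law of $Z$ does not depend on $y$, and the spectrum of $Z^TZ$ has a deterministic Marchenko–Pastur limit [15]. This proves Result 3.

## Appendix F: Isotropic true parameters

Put $K=ZZ^T/\eta$. At $\beta=1$ we have $2F=t^T(v+K)^{-1}t+\log\det(v+K)$, apart from a constant and the subextensive prior term. Given $Z$, the covariance of $t$ is $\sigma_0^2+\xi K$, which gives (7).

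Let $\rho$ be the limiting spectral distribution of $\Sigma/(\zeta\eta)$. Define

$$\frac1\kappa=\int\frac{d\mu(k)}{v+k},\qquad u=\frac\lambda{\lambda+\kappa},\qquad[g]=\zeta\int g(u)\,d\rho(\lambda).$$

The Marchenko–Pastur equation [15] states that $v=\kappa(1-[u])$. The map $v\mapsto\kappa$ is an increasing bijection from $(0,\infty)$ onto $\{\kappa>0:[u]<1\}$, and $dv/d\kappa=1-[u^2]>0$.

Using $\int(v+k)^{-2}d\mu=\kappa^{-2}\,d\kappa/dv$, differentiation of (7) yields

$$2\bar f'(v)=\frac{\Phi(\kappa)-\sigma_0^2}{\kappa^2(1-[u^2])},\qquad\Phi(\kappa)=\kappa\big(1-[\xi u-(\xi-1)u^2]\big).\tag{F1}$$

Since $(\kappa u)'=u^2$ and $(\kappa u^2)'=2u^3-u^2$, we find

$$\Phi'=1-\big[(2\xi-1)u^2-2(\xi-1)u^3\big]=\frac\Phi\kappa+\big[u(1-u)\{\xi(1-u)+(2-\xi)u\}\big].\tag{F2}$$

### 1. Uniqueness

If $\xi\le2$, the second form in (F2) shows that $\Phi'>0$ wherever $\Phi=\sigma_0^2>0$. There is therefore at most one such point.

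If $\xi>2$, the cubic in the first form attains its maximum on $[0,1]$ at the interior point $u_*=(2\xi-1)/(3\xi-3)$. The maximum is

$$H(\xi)=\frac{(2\xi-1)^3}{27(\xi-1)^2},$$

which increases from $1$ to $\infty$ on $\xi>2$. If $\zeta H(\xi)\le1$, then $\Phi'\ge0$. Being analytic and nonconstant, $\Phi$ is strictly increasing. Together, the two cases cover all $\xi\le\xi_c(\zeta)$.

### 2. Two minima

Let $\xi>\xi_c(\zeta)$. Suppose first that $\zeta<1$, and take $\rho$ to be a point mass. Then $\kappa$ ranges over $(0,\infty)$, with $\Phi(0^+)=0$ and $\Phi'(0^+)=1-\zeta>0$. Also $\Phi'<0$ where $u=u_*$, and $\Phi\to\infty$ as $\kappa\to\infty$.

Choose $\sigma_0^2>0$ slightly below the first local maximum of $\Phi$. Then $\Phi-\sigma_0^2$ takes the signs $-,+,-,+$ at four increasing values of $\kappa$. By (F1), $\bar f$ has at least two local minima.

For $\zeta\ge1$, choose $\zeta'<1$ with $\zeta'H(\xi)>1$, and take

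$$\rho=\frac{\zeta'}\zeta\,\delta_1+\Big(1-\frac{\zeta'}\zeta\Big)\delta_\varepsilon .$$

As $\varepsilon\to0$, both $\Phi$ and $[u]$ converge at each $\kappa>0$ to those of the previous example with ratio $\zeta'$. For small $\varepsilon$ the four signs therefore persist, at points where $[u]<1$. This proves Result 4.

---

[1] A. Mozeika, M. Sheikh, F. Aguirre-Lopez, F. Antenucci and A. C. C. Coolen, arXiv:2009.13229; Phys. Rev. E **103**, 042142 (2021). Equation numbers refer to the September 2020 preprint.

[2] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz, Inf. Inference **14**, iaaf019 (2025).

[3] M. Sáenz and P. Sur, arXiv:2601.00091.

[4] J. Liu and J. S. Hodges, J. R. Stat. Soc. B **65**, 247 (2003).

[5] T. Park and G. Casella, J. Am. Stat. Assoc. **103**, 681 (2008).

[6] L. Henn and J. S. Hodges, Int. Stat. Rev. **82**, 90 (2014).

[7] E. Gross, M. Drton and S. Petrović, Electron. J. Stat. **6**, 993 (2012).

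[8] S. Y. Tew, M. Boley and D. F. Schmidt, Adv. Neural Inf. Process. Syst. **36** (2023).

[9] S. Karlin and W. J. Studden, *Tchebycheff Systems* (Interscience, 1966).

[10] W. Gautschi, in *Numerical Integration IV* (Birkhäuser, 1993), p. 111.

[11] H. Fawzi, J. Saunderson and P. A. Parrilo, Found. Comput. Math. **19**, 259 (2019).

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).

[13] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (North-Holland, 2001), p. 317.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982), Sec. 3.2.

[15] J. W. Silverstein, J. Multivariate Anal. **55**, 331 (1995).
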